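# Keep Everything I Know: Randomizing Tall Data under Exact Itemset Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative data mining calls for random datasets that agree with the original on everything discovered so far. Hanhijärvi et al. showed that preserving margins and itemset frequencies exactly is intractable in the worst case, and turned to approximate preservation. We ask whether exactness is also hard on the data that a null model produces.

For tall data it is not. Under regularity conditions, and with polynomially many rows, drawing an almost uniform dataset with exactly the given row margins, cluster centers and itemset frequencies reduces to drawing single rows from the maximum entropy model. The converse also holds. For weakly interacting models this gives an unconditional polynomial-time algorithm, even if all itemsets up to a fixed size are preserved. On the same data, swap methods and all other methods that change a few rows at a time are stuck.

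## 1 Introduction

A pattern is interesting if it does not follow from what we already know. Hanhijärvi et al. [11] test this by comparing the data with random datasets that share its margins and the frequencies of the known itemsets. They call the sampling task ItemsetMargins and prove it intractable unless RP = NP.

Their hard instances encode Hamiltonian cycles by forbidding some co-occurrences and forcing others. Data drawn from a null model looks quite different. Is it still hard to randomize? If we can generate rows with the right frequencies *on average*, how much harder is it to get every frequency *exactly* right?

We show that for tall data the extra cost is polynomial.

**Example.** Take the rows $ACD$, $AEF$, $BCE$, $BDG$ and exchange $A$ and $B$ in all four. The margins stay the same. The frequencies of $AG$ and $BF$ go up by one, those of $AF$ and $BG$ go down by one, and no other pair is affected. A group of rows with two states and such a controlled effect is a *switch*. With enough switches we can correct any small error in the frequencies.

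When the rows are long and random, a switch requires many exact cancellations, and we do not know how to find one in a given dataset. A sampler, however, writes its own dataset. Ours builds switches from almost random rows and hides them among ordinary rows. It then generates the remaining rows so that the frequencies are nearly right, and sets the switches to remove the error.

**Contents of the paper.** Section 2 fixes the notation and Section 3 states the problems. The main results are in Section 4. Section 5 describes and analyzes the sampler, and Section 6 concludes.

**Related work.** Swap randomization preserves the margins alone [10], and Fu, Qin and Wang [8] recently proved that it mixes rapidly for all margins. Further constraints can be handled in principle by Markov bases [7], but the necessary moves can be arbitrarily large [5, 14]. The usual remedy is to relax the constraints, either by a penalty [11], by preserving expectations only [4], or by conditioning on a noisy statistic [1].

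The closest earlier results concern conditioned sums. Diaconis and Freedman [6] showed that a few summands of a conditioned sum are nearly independent. Broniatowski and Caron [2] simulate long initial runs of a conditioned one-dimensional walk by Gaussian reweighting, stopping short of the end. Section 5.5 follows their idea in growing dimension. Kuperberg, Lovett and Peled [12] proved a high-dimensional local limit theorem for symmetric structures such as designs, which gives existence but no algorithm. Lemma 4 adapts their isolating vectors, and Lemma 6 uses their Fourier method.

Switches are absorbers in the sense of [15]. Hiding a trapdoor in a random-looking object is an idea from lattice cryptography [9], and Lemma 9 is a second moment argument of the kind used in [13]. The new step is a recursive construction of switches that needs no symmetry of the row distribution, only samples from it.

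## 2 Preliminaries

### 2.1 Notation

A dataset $D$ has $m$ rows, each a subset of the attributes $[n]$. The *size* of a row is its margin. A *move* replaces one attribute of a row by an absent one. We write $\mathrm{fr}(L;X)$ for the number of rows in a list $L$ that contain the itemset $X$.

We are given a clustering $\mathcal C$ of the rows, possibly trivial, and a family $\mathcal F$ of itemsets with sizes between $2$ and $t$, where $t\ge2$. The *type* of a row is the pair formed by its cluster and its size.

For a row $x$ in cluster $C$, let $\psi(x)$ be the 0–1 vector with coordinates
$$\mathbf 1[X\subseteq x]\quad(X\in\mathcal F),\qquad \mathbf 1[C'=C,\ j\in x]\quad(C'\in\mathcal C,\ j\in[n]).$$
Some coordinates are determined by the others and the type. We delete $(C',n)$ for every cluster, and whenever $\mathcal F$ contains all itemsets of some size we delete one of them. The remaining vector is $\phi(x)\in\{0,1\}^K$, and $\Phi(L)=\sum_{x\in L}\phi(x)$.

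The norm $|\cdot|$ is Euclidean. Distances between distributions are in total variation.

### 2.2 Row Models

An *itemset model* draws the rows independently. A row of type $\tau$ is drawn from
$$\mu_\tau(x)\propto\exp\langle\theta,\phi(x)\rangle$$
on the rows of the prescribed size. It is the *maximum entropy model* of $D$ if $\mathbb E\Phi=\Phi(D)$.

A distribution on the rows of one size is *$q$-smooth* if a move changes the probability of a row by a factor of at most $q$. A model is $q$-smooth if every $\mu_\tau$ is.

To describe typical data we also let the sizes vary. A *source* draws the rows of each cluster independently from all subsets of $[n]$, with probability proportional to $\exp\langle\theta,\psi(x)\rangle$. It has *width* at most $\beta$ if
$$|\theta_{C,j}|+\sum_{X\ni j}|\theta_X|\le\beta\qquad\text{for all } C,j.$$
Conditioning a source on the row sizes gives an $e^{2\beta}$-smooth itemset model.

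## 3 Problem Statement

**Problem 1 (ItemsetClusterMargins).** Given $D$, $\mathcal C$ and $\mathcal F$, sample uniformly among the datasets $\hat D$ that have the row margins of $D$ and satisfy $\Phi(\hat D)=\Phi(D)$.

These datasets have the column margins, itemset frequencies and cluster centers of $D$. As the data is binary, they also have its cluster variances. The problem thus contains both ItemsetMargins and ClusterMargins of [11].

**Problem 2 (MaxEntRow).** Given the same input and a type, sample one row of that type from the maximum entropy model.

An instance is *$q$-regular* if $n\le q$, $|\mathcal C|\le q$, and every cluster has $t$ consecutive sizes in $[t,n-t]$ that are each taken by at least $m/q^t$ of its rows. We fix such sizes for each cluster and call the resulting types *common*. They form a set $\mathcal T$ with $|\mathcal T|\le qt$. The other row margins are arbitrary.

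## 4 Complexity Results

Our main result reduces Problem 1 to Problem 2. An approximate fit of the model is enough.

**Theorem 1.** *There is an absolute constant $a$ with the following property. Consider a $q$-regular instance with $m\ge q^{at^2}$, and a $q$-smooth itemset model with $|\mathbb E\Phi-\Phi(D)|\le mq^{-at}$.*

1. *Given an oracle for rows from the model, we can generate in time $m^{O(1)}$ a dataset that satisfies the constraints of Problem 1 exactly and whose distribution is within $m^{-1/100}$ of uniform.*
2. *If the model is the maximum entropy model, then each row of a uniform solution is within $m^{-1/100}$ of its distribution in the model.*

Stacking copies of $D$ changes neither regularity nor the maximum entropy model. The second part therefore reduces Problem 2 to Problem 1 with any inverse polynomial error. By the first part, the tail probability of any test statistic under our sampler is within $m^{-1/100}$ of its exact $p$-value.

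For the following sources no oracle is needed.

**Theorem 2.** *There is an absolute constant $a'$ with the following property. Let $n\ge3t$ and $m\ge(ne^\beta)^{a't^2}$, and let every cluster have at least $m/n$ rows. Draw $D$ from an unknown source of width at most $\beta$, and assume that either*

- (a) *$\sum_{X\ni j}(|X|-1)|\theta_X|\le3$ for every $j$, or*
- (b) *$\mathcal F$ consists of pairs that form a forest.*

*With probability $1-O(1/m)$ over $D$, an algorithm given only $D,\mathcal C,\mathcal F,\beta$ achieves the conclusion of Theorem 1(1).*

In case (a), $\mathcal F$ may contain all itemsets of sizes $2,\dots,t$. Case (b) includes the family of adjacent pairs used in [11].

Local methods cannot achieve this.

**Theorem 3.** *Fix $\beta$ and put $p=1/(1+e^\beta)$. Draw $D$ from a source of width at most $\beta$, with $m\le2^{\sqrt n}$. With probability $1-e^{-\Omega(n)}$ the following hold.*

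1. *Every dataset that has the column margins and pair frequencies of $D$, and differs from $D$ in at most $p^2\sqrt n/4$ rows, is a row permutation of $D$.*
2. *If $\mathcal F$ contains all pairs, the soft algorithm Itemset-Swap of [11] with scaling constant $w$ leaves $D$ with probability at most $e^{-wpn}$ per attempt.*

The first property is invariant under row permutations. A chain that preserves these statistics and changes that few rows per step can therefore only reorder $D$.

*Proof.* Reveal the columns one at a time. Given the earlier columns, the entries of the next are independent, with probabilities in $[p,1-p]$.

Fix $\ell\le p^2\sqrt n/4$ rows and view them as an $\ell\times n$ matrix $G$. A replacement $G'$ must satisfy $G'^{\top}G'=G^\top G$, so $G'=UG$ for an orthogonal $U$. By a union bound over linear dependencies modulo 2, the first $\lfloor n/2\rfloor$ columns have rank $\ell$ except with probability $2^\ell(1-p)^{\lfloor n/2\rfloor}$. In that case $U$ is determined by the 0–1 images of $\ell$ independent columns, which leaves at most $2^{\ell^2}$ candidates.

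A candidate that is not a permutation matrix has a row $u$ that is not a standard basis vector. Since $|u|=1$, the polynomial $\langle u,z\rangle(\langle u,z\rangle-1)$ is not identically zero on $\{0,1\}^\ell$. Conditioning on the variables outside a leading monomial of its multilinear form shows that it is nonzero at a new column with probability at least $p^2$. That column rules the candidate out. The total failure probability is at most
$$\sum_\ell 2m^\ell2^{\ell^2}(1-p^2)^{\lfloor n/2\rfloor}=e^{-\Omega(n)}.$$

For the second part, Itemset-Swap accepts a swap that increases the total absolute frequency error by $h$ with probability $e^{-wh}$. By the Chernoff bound, with probability $1-e^{-\Omega(n)}$ every two rows differ in at least $pn/2+2$ columns. A swap in columns $j,k$ changes the frequencies of $\{j,l\}$ and $\{k,l\}$ for every other column $l$ in which its two rows differ. Hence $h\ge pn$. ∎

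## 5 Algorithms

Throughout this section, $\tilde O(\cdot)$ hides factors $q^{O(t^2)}$ whose implied constants are absolute and independent of $a$. Taking $a$ large makes each such factor at most $m^{0.001}$, and makes $m$ exceed any given constant. Note that $K=q^{O(t)}$.

### 5.1 Isolating Single Frequencies

A family $\mathcal G$ of nonempty itemsets of size at most $s$ is *proper* if it omits an itemset of each size $1,\dots,s$. Let $\phi_{\mathcal G}(x)=(\mathbf 1[X\subseteq x])_{X\in\mathcal G}$. On the rows of one cluster, $\phi$ has this form with $s=t$, apart from coordinates that are identically zero.

**Lemma 4.** *Let $\mathcal G$ be proper and let $W\subseteq[s,n-s]$ be an interval of at least $s$ integers. Every unit vector $e_X$, $X\in\mathcal G$, is a sum of at most $(12n)^s$ vectors $\phi_{\mathcal G}(y)-\phi_{\mathcal G}(x)$, where $x,y$ differ by a move and have size in $W$. The sum can be found in time $n^{O(s)}$.*

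*Proof.* Work first with the indicator vector $\phi_s$ of all nonempty itemsets of size at most $s$. Fix attributes $j\ne k$. For $S$ avoiding $j,k$ with $|S|<s$, put $d_S=e_{S\cup j}-e_{S\cup k}$. Choose a set $Z$ of size $\min W-1$ that avoids $S,j,k$. By inclusion–exclusion,
$$\sum_{U\subseteq S}(-1)^{|S\setminus U|}\big(\phi_s(U\cup Z\cup j)-\phi_s(U\cup Z\cup k)\big)=\sum_{\substack{S\subseteq S'\subseteq S\cup Z\\ |S'|<s}}d_{S'}.$$
All rows on the left have sizes in $W$. We solve for $d_S$ by downward induction on $|S|$. If $\ell_i$ terms are needed when $|S|=s-1-i$, then $\ell_i\le2^s+\sum_{b=1}^in^b\ell_{i-b}$, so $\ell_i\le2^s(3n)^i$.

Now join $X$ to an omitted itemset $X'$ of the same size by at most $s$ moves. This writes $e_X-e_{X'}$ as a sum of at most $s$ vectors of the form $d_S$. Projecting onto $\mathcal G$ finishes the proof. ∎

The rows in this lemma may be very unlikely. The next lemma transfers it to random rows.

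**Lemma 5.** *Let $\mu$ be $q$-smooth on the rows of size $r$, with $n\le q$. Let $\|\cdot\|$ be either the absolute value or the distance to $2\pi\mathbb Z$. Every polynomial $g$ of degree at most $s$ in the entries of a row satisfies*
$$\max_{|x|=r}\|g(x)\|\le q^{7s}\,\mathbb E_\mu\|g\|.$$

*Proof.* We use induction on $s$. The cases $s=0$ and $r\in\{0,n\}$ are trivial.

Fix $j\ne k$. Every row is within one move of a row that contains $j$ but not $k$, and at most $n^2$ rows are within one move of a given row. So the event $\{j\in x,\ k\notin x\}$ has probability at least $q^{-3}$. Let $\mu^{jk}$ be the distribution of the other $n-2$ entries given this event. It is again $q$-smooth.

The polynomial $g_{jk}(z)=g(z\cup j)-g(z\cup k)$ has degree less than $s$. Since $\mu^{jk}(z)\le q^4\min\{\mu(z\cup j),\mu(z\cup k)\}$, induction gives
$$\max\|g_{jk}\|\le2q^4q^{7(s-1)}\,\mathbb E_\mu\|g\|.$$
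Some row has $\|g\|\le\mathbb E_\mu\|g\|$, and every row is within $n$ moves of it. As $1+2q^5\le q^7$, the claim follows. ∎

The same proof works for distributions on all subsets of $[n]$ in which flipping one entry changes the probability by a factor of at most $q$. There we condition on $j\in x$ and use $g(z\cup j)-g(z)$.

Suppose that each size in $W$ carries a $q$-smooth distribution, and let $g=\langle\xi,\phi_{\mathcal G}\rangle$. Lemma 4 bounds each $\|\xi_X\|$ by differences of $g$. We bound these by applying Lemma 5 to $g-g(x')$ and averaging over $x'$. It follows that for some size in $W$, independent rows $x,x'$ of that size satisfy
$$\mathbb E\,\|\langle\xi,\phi_{\mathcal G}(x)-\phi_{\mathcal G}(x')\rangle\|\ge\lambda\Big(\sum_X\|\xi_X\|^2\Big)^{1/2},\qquad\lambda=q^{-O(t)}.\tag{1}$$

After decreasing $\lambda$ by a factor $\sqrt K$, the same holds for $\phi$ and some common type: use a cluster in which the coordinate of largest $\|\cdot\|$ occurs. The two choices of $\|\cdot\|$ then give
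$$\sum_{\tau\in\mathcal T}\mathrm{Cov}_\tau(\phi)\succeq\tfrac12\lambda^2I,\qquad\prod_{\tau\in\mathcal T}\big|\mathbb E_\tau e^{i\langle\xi,\phi\rangle}\big|\le e^{-\lambda^2|\xi|^2/10}\quad(\xi\in[-\pi,\pi]^K).\tag{2}$$
The second bound uses $|\mathbb Ee^{ig}|^2=\mathbb E\cos(g(x)-g(x'))$ and $\cos u\le1-\|u\|^2/5$.

**Lemma 6.** *Draw all but at most $m^{1/4}$ of the rows from the model. Let $S$ be the sum of their vectors $\phi$, with covariance $V$. For every $u\in\mathbb Z^K$ with $|u-\mathbb ES|\le2m^{1/4}$,*
$$\Pr(S=u)=\big(1+\tilde O(m^{-0.15})\big)\det(2\pi V)^{-1/2}\ge e^{-\tilde O(\log m)}.$$

*Proof.* By (2), $mq^{-O(t)}I\preceq V\preceq KmI$, which gives the last inequality. Fourier inversion gives
$$\Pr(S=u)=(2\pi)^{-K}\int_{[-\pi,\pi]^K}\mathbb Ee^{i\langle\xi,S-u\rangle}\,d\xi.$$
For $|\xi|\le m^{-0.4}$, Taylor expansion shows that the integrand is $e^{-\xi^\top V\xi/2}(1+\tilde O(m^{-0.15}))$. Indeed, the cubic terms total $\tilde O(m^{-0.2})$ and the phase is at most $2m^{-0.15}$. By Markov's inequality, this ball carries all but a fraction $\tilde O(m^{-0.2})$ of the Gaussian integral over $\mathbb R^K$. Outside the ball, (2) bounds the integrand by $\exp(-m^{0.19})$, which is negligible against the main term. ∎

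### 5.2 Centering the Model

We use a standard fact about projected gradient descent.

> **(PG)** Let $\Psi$ have Hessian between $\kappa mI$ and $\kappa'mI$ on a closed convex set $\Theta$ of diameter at most $m$, with $\kappa',1/\kappa=q^{O(t)}$. Its minimizer $\hat\eta$ on $\Theta$ satisfies $|\hat\eta-\eta|\le|\nabla\Psi(\eta)|/(\kappa m)$ for all $\eta\in\Theta$. It can be found to within $m^{-2}$ using $\tilde O(\log m)$ projections onto $\Theta$ and gradients of accuracy $m^{-2}$.

The inequality follows from strong convexity. For the rest, a projected step with step size $1/(\kappa'm)$ contracts distances by a factor $1-\kappa/\kappa'$, so the gradient errors accumulate to at most $m^{-3}/\kappa$.

**Lemma 7.** *In proving Theorem 1(1), we may assume that $|\mathbb E\Phi-\Phi(D)|\le1$.*

*Proof.* Tilt every $\mu_\tau$ by $e^{\langle\eta,\phi\rangle}$, where $|\eta|\le1/(4\sqrt K)$. The result is a $2q$-smooth itemset model, which we can sample by rejection. Put
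$$\Psi(\eta)=\log\mathbb Ee^{\langle\eta,\Phi-\Phi(D)\rangle}.$$
Its gradient is the tilted mean of $\Phi-\Phi(D)$, which we estimate from $m^{O(1)}$ samples with exponentially small failure probability. Its Hessian is the tilted covariance, so (PG) applies by (2).

Since $|\nabla\Psi(0)|\le mq^{-at}$, the minimizer lies in the interior of the ball and has gradient zero. The computed point has gradient at most $Km\cdot m^{-2}\le1$. We use its model and replace $q$ by $2q$. ∎

### 5.3 Building Switches

**Lemma 8.** *For every integer $R\ge1$ there is a procedure that draws, in expectation, $\tilde O(R)$ rows of common types and then has the following ability. For every $v\in\{-R,\dots,R\}^K$ it produces a list $A_v$ by making at most $t$ moves in each drawn row, and*
$$\Phi(A_v)=\Phi(A_0)+v.$$
*Its running time is polynomial in $q^t$ and the number of draws.*

*Proof.* We define three procedures by recursion on $s\le t$. At level $s$ we have $n'\le q$ attributes, an interval $W\subseteq[s,n'-s]$ of $t$ sizes, and a $q$-smooth distribution for each of these sizes. Every row returned at level $s$ has its size in $W$, comes from its own draw, and has undergone at most $s$ moves.

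- $\mathrm{Split}_s(z)$, for a row $z$ with size in $W$, returns lists $L,L'$ with $\mathrm{fr}(L;X)-\mathrm{fr}(L';X)=\mathbf 1[X\subseteq z]$ for all $|X|\le s$, including $X=\emptyset$.
- $\mathrm{Switch}_s(x,y)$, for rows with size in $W$ that differ by a move, returns a list with two states. Turning it on adds $\mathbf 1[X\subseteq y]-\mathbf 1[X\subseteq x]$ to the frequency of each $X$ with $|X|\le s$.
- $\mathrm{Bank}_s(\mathcal G,R)$, for proper $\mathcal G$, returns a list whose $\mathcal G$-frequencies can be shifted by any integer vector with entries in $[-R,R]$.

$\mathrm{Split}_0$ returns one drawn row and an empty list. Now let $s\ge1$.

*Switch.* Write $x=z\cup k$ and $y=z\cup j$. Run $\mathrm{Split}_{s-1}(z)$ on the other $n'-2$ attributes, with the distributions $\mu^{jk}$ from the proof of Lemma 5. The new interval $W-1$ lies in $[s-1,(n'-2)-(s-1)]$, as required. Each draw from $\mu^{jk}$ costs at most $q^3$ draws in expectation. Rejected rows are set aside unchanged.

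In the off state, the rows of $L$ receive $k$ and those of $L'$ receive $j$. In the on state it is the reverse. This costs at most one more move per row. For $S$ avoiding $j,k$ with $|S|<s$, turning the switch on changes the frequency of $S\cup j$ by $\mathrm{fr}(L;S)-\mathrm{fr}(L';S)=\mathbf 1[S\subseteq z]$. It changes that of $S\cup k$ by the opposite amount. Itemsets containing both or neither of $j,k$ are unaffected.

*Bank.* By Lemma 4, a group of at most $(12n')^s$ switches, turned on together, adds $e_X$. For each $X\in\mathcal G$ build $2R$ such groups. In state $v$, turn on the first $R+v_X$ of them.

*Split.* Let $\mathcal G$ contain all nonempty itemsets of size at most $s$ except one of each size, and put $R_0=\lceil t|\mathcal G|/\lambda\rceil$. Start with $L$ consisting of $\mathrm{Bank}_s(\mathcal G,R_0)$ in state $0$ and one fresh row of size $|z|$. Let $L'$ consist of fresh rows with the same sizes as the rows of the bank. The current error is
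$$\Delta=\sum_{x\in L}\phi_{\mathcal G}(x)-\sum_{x\in L'}\phi_{\mathcal G}(x)-\phi_{\mathcal G}(z).$$
While $|\Delta|>R_0$, choose a size uniformly from $W$ and draw two rows $x,x'$ of that size. Add one to each list, in the way that makes the new error shorter. With $\delta=\phi_{\mathcal G}(x)-\phi_{\mathcal G}(x')$, the new length is
$$\sqrt{|\Delta|^2-2|\langle\Delta,\delta\rangle|+|\delta|^2}\le|\Delta|-\frac{|\langle\Delta,\delta\rangle|}{|\Delta|}+\frac{|\mathcal G|}{2|\Delta|}.$$
By (1) the length falls by at least $\lambda/(2t)$ in expectation. By optional stopping, the expected number of steps is at most $2t/\lambda$ times the initial length, which is at most $\sqrt{|\mathcal G|}$ times the initial number of rows in $L$.

When the loop ends, put the bank in state $-\Delta$. The required identity now holds on $\mathcal G$. The sizes in $L$ are those in $L'$ together with $|z|$. Hence the identity also holds when summed over all itemsets of any one size, and so it holds for the omitted itemsets and for $\emptyset$.

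Each level multiplies the expected number of draws by $q^{O(t)}$. Thus $\mathrm{Bank}_t(\mathcal G,R)$ uses $Rq^{O(t^2)}$ draws in expectation. Finally, build one such bank in every cluster. Each bank adjusts the column sums of its cluster, and the first also adjusts the itemsets of $\mathcal F$. ∎

### 5.4 Hiding the Switches

Put $R=\lfloor m^{0.06}\rfloor$, $N=\lfloor m^{0.08}\rfloor$ and $h=\lfloor m^{0.2}\rfloor$. Reserve $h$ row positions of each common type. These positions form the *head* of the dataset, and the others form the *tail*.

Draw a supply of $N$ rows of each common type and run Lemma 8 on it, including the unused rows unchanged in $A_v$. By Markov's inequality the supply runs out with probability $\tilde O(m^{-0.02})$. In that case let every $A_v$ be the unchanged supply.

Place these rows in uniformly random distinct head positions of their types, and fill the other head positions with fresh rows. This gives a head $H_v$ for each $v$. The positions and the fresh rows do not depend on $v$.

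**Lemma 9.** *For every fixed $v$, the distribution of $H_v$ is within $\tilde O(m^{-0.02})$ of that of a head drawn from the model.*

*Proof.* Let $\rho$ be the density of $A_v$ with respect to independent model rows, and put $B=q^{3t}$. The rows within $t$ moves of $x$ have total probability at most $n^{2t}q^t\mu_\tau(x)\le B\mu_\tau(x)$. Each row of $A_v$ is within $t$ moves of its own supply row, and the supply rows are independent. So every marginal of $\rho$ on $\ell$ rows is at most $B^\ell$.

The density of $H_v$ is the average of $\rho(x_\iota)$ over the placements $\iota$. Suppose that two placements share $\ell$ positions. Integrating out the other positions, and bounding one of the two resulting marginals, gives $\mathbb E\,\rho(x_\iota)\rho(x_{\iota'})\le B^\ell$.

Now $B^\ell$ is the sum of $(B-1)^{|J|}$ over all sets $J$ of shared positions. A given set $J$ is used by a random placement with probability at most $(N/h)^{|J|}$. The second moment of the density is therefore at most
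$$(1+BN/h)^{N|\mathcal T|}=1+\tilde O(m^{-0.04}).$$
The Cauchy–Schwarz inequality completes the proof. ∎

### 5.5 Preserving Frequencies Approximately

An independent tail would miss its target by about $\sqrt m$, which is far more than the switches can correct. We reduce this error while keeping the correct distribution of the tail given its statistics.

**Lemma 10.** *There is a distribution $\nu$ on the integer vectors of length at most $R$ with the following property. Given any $g\in\mathbb Z^K$ within $m^{1/4}$ of the mean of $\Phi$ over the tail, we can sample in time $m^{O(1)}$, to within $\tilde O(m^{-0.03})$, the tail $Y$ produced by this experiment: draw $v\sim\nu$, then draw $Y$ from the model conditioned on $\Phi(Y)=g-v$.*

*Proof.* Let the tail have $M$ rows. Order them so that they end with $\lfloor m/(2q^t)\rfloor$ rounds, each containing one row of every common type. For the $i$th row let $y_i=\phi(x_i)-\mathbb E\phi(x_i)$, with covariance $\Sigma_i$. Put $\sigma=m^{0.05}$ and
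$$V_i=\sigma^2I+\sum_{l>i}\Sigma_l,\qquad b_i=\sigma^2+M-i,\qquad\Delta_i=g-\mathbb E\Phi(Y)-\sum_{l\le i}y_l.$$
The last $M-i$ rows contain at least $(M-i)/(2q^t)-1$ complete rounds. By (2), $V_i^{-1}$ has norm $\tilde O(1/b_i)$. Let $\gamma_i$ be the centered Gaussian density with covariance $V_i$.

*The algorithm.* Draw row $i$ from its model distribution reweighted by $\gamma_i(\Delta_{i-1}-y_i)$. Abort if $|\Delta_i|>2b_i^{0.55}$ for some $i$. With $u=V_i^{-1}\Delta_{i-1}$, the weight is proportional to
$$\exp\big(\langle u,y_i\rangle-\tfrac12y_i^\top V_i^{-1}y_i\big),\qquad|u|=\tilde O(b_i^{-0.45}).$$
This lies in $[1/2,2]$, so rejection sampling implements the step.

*The probability of a tail.* Call $Y$ *good* if $|\Delta_i|\le b_i^{0.55}$ for all $i$. Let $Z_i=\mathbb E\gamma_i(\Delta_{i-1}-y_i)$ be the normalizing constant of step $i$. Since $\mathbb Ey_i=0$, Taylor expansion gives
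$$\frac{Z_i}{\gamma_i(\Delta_{i-1})}=1+\tfrac12u^\top\Sigma_iu-\tfrac12\mathrm{tr}(V_i^{-1}\Sigma_i)+\tilde O(b_i^{-1.35}).$$
On the other hand, $V_{i-1}=V_i+\Sigma_i$ gives
$$\frac{\gamma_{i-1}(\Delta_{i-1})}{\gamma_i(\Delta_{i-1})}=\det(I+V_i^{-1}\Sigma_i)^{-1/2}\exp\big(\tfrac12u^\top(\Sigma_i-\Sigma_iV_{i-1}^{-1}\Sigma_i)u\big),$$
which has the same expansion. Hence $Z_i=\gamma_{i-1}(\Delta_{i-1})(1+\tilde O(b_i^{-1.35}))$. These errors sum to $\tilde O(\sigma^{-0.7})=\tilde O(m^{-0.035})$.

The product of the step probabilities now telescopes. Write $P$ for probability in the model. A good tail with $v=\Delta_M=g-\Phi(Y)$ is generated with probability
$$\big(1+\tilde O(m^{-0.035})\big)\,P(Y)\,\frac{\gamma_M(v)}{\gamma_0(\Delta_0)}.$$
If $V$ is the covariance of $\Phi(Y)$, then $\gamma_0(\Delta_0)=(1+\tilde O(m^{-1/2}))\det(2\pi V)^{-1/2}$. By Lemma 6 the probability above equals
$$\big(1+\tilde O(m^{-0.035})\big)\,\gamma_M(v)\,P\big(Y\mid\Phi(Y)=g-v\big).\tag{3}$$

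*Comparison with the experiment.* Let $\nu$ be proportional to $\gamma_M$ on the integer vectors with $|v|\le\sigma^{1.1}/2\le R$. On the unit cube around such a vector, $\gamma_M$ varies by a factor $1+\tilde O(\sigma^{-0.9})$. These cubes cover the ball of radius $\sigma^{1.1}/4$, whose complement has Gaussian measure at most $1/m$. So we may replace $\gamma_M(v)$ by $\nu(v)$ in (3) on the support of $\nu$.

It remains to show that the experiment usually produces a good tail. We have $\Delta_i=v+\sum_{l>i}y_l$, so a bad tail has $|\sum_{l>i}y_l|>b_i^{0.55}/2$ for some $i$. By Hoeffding's inequality this has model probability at most $2Km\exp(-m^{0.01}/(2K))$. By Lemma 6, conditioning multiplies the bound by at most $e^{\tilde O(\log m)}$, and the result is below $1/m$.

Finally, the means and covariances are not known exactly. We estimate their entries to within $m^{-10}$ from $m^{O(1)}$ samples, with exponentially small failure probability. Along a good tail this causes no abort and changes each step probability by a factor $1+O(m^{-5})$, so (3) still holds. ∎

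### 5.6 Preserving Frequencies Exactly

> **Algorithm 1: Hidden-Switch**
>
> **Input:** dataset $D$, clustering $\mathcal C$, itemsets $\mathcal F$, row oracle
>
> **Output:** randomized dataset $\hat D$
>
> 1. Put $f=\Phi(D)$ and center the model (Lemma 7).
> 2. Build the adjustable head $(H_v)$ (Section 5.4).
> 3. Put $g=f-\Phi(H_0)$ and draw the tail $Y$ (Lemma 10).
> 4. Put $v=g-\Phi(Y)$ and $\hat D=(H_v,Y)$.
> 5. If a step failed or $|v|>R$, return $D$. Otherwise return $\hat D$.

*Proof of Theorem 1.* The output always satisfies the constraints, because moves preserve sizes and $\Phi(H_v)+\Phi(Y)=\Phi(H_0)+v+g-v=f$. The expected running time is $m^{O(1)}$. Stopping after $m$ times this bound adds at most $1/m$ to the error.

For *every* head $H$, the vector $f-\Phi(H)$ is within $1+\sqrt K|\mathcal T|h\le m^{1/4}$ of the tail mean. Thus Lemmas 6 and 10 apply to it. Let $Q_H$ be the model distribution of the tail conditioned on $\Phi(Y)=f-\Phi(H)$.

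An itemset model gives the same probability to all solutions of Problem 1. In a uniform solution, the tail therefore has distribution $Q_H$ given the head $H$, and the head has probability proportional to
$$P(H)\,P\big(\Phi(Y)=f-\Phi(H)\big).$$
By Lemma 6 the second factor is constant up to $1+\tilde O(m^{-0.15})$. So a uniform solution is within $\tilde O(m^{-0.15})$ of a model head $H$ followed by a tail from $Q_H$.

Now replace step 3 by the experiment of Lemma 10, at a cost of $\tilde O(m^{-0.03})$. Since $\nu$ does not depend on $g$, the vector $v$ becomes independent of all the randomness in step 2. By Lemma 9, $H_v$ is then within $\tilde O(m^{-0.02})$ of a model head. Unless the supply ran out, $g-v=f-\Phi(H_v)$, so the tail is drawn from $Q_{H_v}$. The total distance from uniform is $\tilde O(m^{-0.02})\le m^{-1/100}$.

For the second part, repeat the computation for a uniform solution with a single row in place of the head. ∎

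### 5.7 Removing the Oracle

*Proof of Theorem 2.* Put $q=(ne^\beta)^4$. Let $\Theta$ be the convex set of parameters of width at most $\beta$, in case (a) also subject to the stated inequalities. Projecting onto $\Theta$ is a convex quadratic program of polynomial size.

*Every source in $\Theta$ can be sampled.* In case (b) we use dynamic programming on the forest. In case (a), changing entry $k$ changes the conditional probability of entry $j$ by at most $\frac14\sum_{X\ni j,k}|\theta_X|$. These bounds are symmetric in $j,k$ and sum over either index to at most $3/4$. By path coupling [3], the Gibbs sampler is within $\varepsilon$ of the source after $O(n\log(n/\varepsilon))$ steps. We take $\varepsilon=2^{-m}$, which is negligible.

*The instance is regular.* In each cluster some size has probability at least $1/(n+1)$, and the probabilities of adjacent sizes differ by a factor of at most $ne^\beta$. Within distance $2t$ of that size there are $t$ consecutive sizes in $[t,n-t]$. By the Chernoff bound, with probability $1-O(1/m)$ each of them occurs in the cluster at least
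$$\frac{m}{2n(n+1)(ne^\beta)^{2t}}\ge\frac m{q^t}$$
times.

*The parameter can be estimated.* Let $\Psi$ be the negative log-likelihood of $D$ on $\Theta$. Its Hessian is the sum of the covariances of $\psi$ over the rows. Within a cluster, each coefficient of $g=\langle\xi,\psi\rangle$ is an alternating sum of at most $2^t$ values of $g-\mathbb Eg$. The version of Lemma 5 for all subsets therefore bounds the Hessian below by $mq^{-O(t)}I$, and (PG) applies with gradients estimated by sampling.

By Hoeffding's inequality, the true parameter satisfies $|\nabla\Psi(\theta)|\le m^{0.6}$ with probability $1-O(1/m)$. We thus find $\eta\in\Theta$ with $|\eta-\theta|\le m^{-0.35}$. The row probabilities under $\eta$ and $\theta$ then agree up to a factor $1+m^{-1/3}$.

*Theorem 1 applies.* Condition the source $\eta$ on the row sizes of $D$. This is a $q$-smooth itemset model. With probability at least $1-1/m$, every size occurring in a cluster of $D$ has probability at least $m^{-3}$ there under $\theta$. Rejection sampling then provides the oracle.

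Given the sizes, the rows of $D$ are still independent. So with probability $1-O(1/m)$, the vector $\Phi(D)$ is within $m^{0.6}$ of its conditional mean under $\theta$. It is then within $m^{0.7}$ of its conditional mean under $\eta$. For large $a'$ we have $m^{0.7}\le mq^{-at}$ and $m\ge q^{at^2}$, as required. ∎

## 6 Conclusions

For regular tall data with a smooth maximum entropy model, preserving margins, a clustering and itemset frequencies exactly costs only polynomially more than preserving them in expectation. Local methods can fail completely on such data, so their failure does not show that the null distribution is hard to sample.

The result concerns complexity. The exponents are far too large for practical use, and we report no experiments. The constraints hold exactly, but the distance from uniform is $m^{-1/100}$ and does not shrink with more running time. It remains open whether this distance can be made arbitrarily small for a fixed dataset, and how few rows suffice.

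## References

[1] R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.*, 2022.

[2] M. Broniatowski and V. Caron. Long runs under a conditional limit distribution. *Ann. Appl. Probab.*, 2014.

[3] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*, 1997.

[4] T. De Bie. Maximum entropy models and subjective interestingness: an application to tiles in binary databases. *Data Min. Knowl. Discov.*, 2011.

[5] J. A. De Loera and S. Onn. Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.*, 2006.

[6] P. Diaconis and D. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.*, 1988.

[7] P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*, 1998.

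[8] W. Fu, Q. Qin and G. Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.

[9] C. Gentry, C. Peikert and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. *STOC*, 2008.

[10] A. Gionis, H. Mannila, T. Mielikäinen and P. Tsaparas. Assessing data mining results via swap randomization. *ACM TKDD*, 2007.

[11] S. Hanhijärvi, M. Ojala, N. Vuokko, K. Puolamäki, N. Tatti and H. Mannila. Tell me something I don't know: randomization strategies for iterative data mining. *KDD*, 2009. arXiv:2006.09467.

[12] G. Kuperberg, S. Lovett and R. Peled. Probabilistic existence of rigid combinatorial structures. *STOC*, 2012. arXiv:1111.0492.

[13] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[14] G. Preti, G. De Francisci Morales and M. Riondato. Impossibility result for Markov chain Monte Carlo sampling from microcanonical bipartite graph ensembles. *Phys. Rev. E*, 2024.

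[15] V. Rödl, A. Ruciński and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.*, 2006.
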